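# Online Portfolio Selection with Cardinality Constraint, Transaction Costs and Bandit Feedback: Each Extra Asset Halves the Regret Exponent against the Best Asset

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online portfolio selection for an investor who may hold at most $K$ of $n$ assets, observes only the chosen assets, and pays proportional transaction costs. Price relatives are bounded and fixed in advance by an adversary. For every fixed $n>K\ge1$ and every fixed cost rate in $(0,1)$, we prove that the minimax expected regret in net logarithmic wealth against the best single asset is $T^{\alpha_K+o(1)}$, where $\alpha_K=\frac23\cdot2^{1-K}$. The exponents are $2/3,\ 1/3,\ 1/6,\ 1/12,\dots$, of which only the first was known. The upper bound extends to any fixed finite set of cardinality constrained experts that use side information.

## 1 Introduction

In online portfolio selection (OLPS), an investor repeatedly divides wealth among $n$ assets and tries to keep up with a benchmark chosen in hindsight. Zhu *et al.* [2020] asked what can be guaranteed when a cardinality constraint and transaction costs are imposed together, and modelled the choice of assets as a bandit problem. We determine the regret exponent of this problem when the benchmark is the best single asset.

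Taken separately, both frictions are cheap. Without a *cardinality constraint*, buying and holding all assets has regret at most $\log n$, whatever the costs. Without *transaction costs*, holding and observing two assets at a time gives regret independent of the horizon $T$ [Saad and Blanchard, 2023].

Taken together, they behave differently. Prices can jitter inside the bid–ask spread, where the jitter cannot be traded for profit. A short look at an asset then cannot reveal a slow drift. A long look can, but it ties up one of the $K$ available positions while an unobserved asset may surge. We show that this conflict makes the minimax regret

$$\mathcal R_T^*=T^{\alpha_K+o(1)},\qquad \alpha_K=\tfrac23\cdot 2^{1-K},\tag{1}$$

for fixed $n>K$, a fixed positive cost rate, and bounded price relatives chosen in advance. Each additional position takes a square root of the regret.

| Positions | Earlier bounds | This paper |
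|---|---|---|
| $K=1$ | $\tilde\Theta(T^{2/3})$ | – |
| $K=2<n$ | $\tilde O(\sqrt T)$ | $T^{1/3+o(1)}$, tight |
| $K=3<n$ | $\tilde O(\sqrt T)$ | $T^{1/6+o(1)}$, tight |
| any $2\le K<n$ | $\tilde O(\sqrt T)$ | $T^{\alpha_K+o(1)}$, tight |
| $K=n$ | at most $\log n$ | – |

Table 1: Regret against the best asset with bandit feedback and positive costs.

Our contributions are as follows. (1) We give a randomized algorithm, LSS (leader, scout, sentinels), with regret $T^{\alpha_K+o(1)}$. (2) We prove a matching lower bound, so regret is polynomial in $T$ as long as one asset must be left out. (3) We extend the upper bound to a fixed number of experts with side information.

## 2 Related Work

Earlier work falls into three categories.

The first treats frictions in OLPS. Blum and Kalai [1999] extended the universal portfolio of Cover [1991] to proportional costs, with all assets held and observed. Ito *et al.* [2018] obtained $\tilde\Theta(\sqrt T)$ regret under a cardinality constraint shared by the investor and the benchmark, without costs. Zhu *et al.* [2020] combine the two frictions and state an $O(\sqrt T)$ bound without proof. Their bound concerns a turnover-penalized surrogate, and their experts are fitted on all price relatives, so it is not comparable with (1).

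The second is bandits with switching costs, which is our case $K=1$. The rate $\tilde\Theta(T^{2/3})$ is due to Arora *et al.* [2012] and Dekel *et al.* [2014], and Gan [2026] determined its logarithmic factor. Extra observations lower it to $\tilde O(\sqrt T)$ [Shi *et al.*, 2022; Cheng *et al.*, 2023], which is the best earlier bound we know for our problem with $2\le K<n$. Cesa-Bianchi *et al.* [2026] treat feedback graphs. Rewards in these models are linear, so their $\sqrt T$ lower bounds do not apply to portfolios.

The third obtains constant regret from two actions, by exp-concavity [Saad and Blanchard, 2023] or by probing [Bhaskara *et al.*, 2023]. These algorithms may change their actions in every period at no charge.

We borrow several ideas: the multiscale random walk [Dekel *et al.*, 2014], perturbed leaders [Kalai and Vempala, 2005] with restarts [Altschuler and Talwar, 2018], estimates centred at the played action [Thune and Seldin, 2018; Saad and Blanchard, 2023], switching portfolios [Singer, 1997], and randomly sampled telescoping sums [Rhee and Glynn, 2015]. Paying for estimation error with the gain from diversification follows Saad and Blanchard [2023].

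## 3 Problem Settings

**Market.** Price relatives $\mathbf r_1,\dots,\mathbf r_T\in[C_1,C_2]^n$ are fixed in advance, where $0<C_1<C_2$.

**Cardinality Constraint and Feedback.** In period $t$ the investor, who may randomize, chooses a combination $S_t\subseteq[n]$ with $|S_t|\le K$ and a portfolio $\mathbf w_t$ supported in $S_t$. Afterwards only $(r_{t,i})_{i\in S_t}$ is revealed. Zero weights inside $S_t$ are allowed. Raising them to $1/T$ would change the log wealth by $O(1)$.

**Transaction Costs.** As in Zhu *et al.* [2020], wealth is $\mathcal W_T=\prod_t c_{t-1}\mathbf w_t^\top\mathbf r_t$, where $c_0=1$ and

$$1=c_{t-1}+\gamma\|\hat{\mathbf w}_{t-1}-c_{t-1}\mathbf w_t\|_1,\qquad \hat{\mathbf w}_{t-1}=\frac{\mathbf w_{t-1}\circ\mathbf r_{t-1}}{\mathbf w_{t-1}^\top\mathbf r_{t-1}}.$$

Here $\gamma\in(0,1)$ is the cost rate. Equivalently, value moved from one asset to another is multiplied by $\theta=(1-\gamma)/(1+\gamma)$. Netting several moves never lowers wealth.

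**Definition of Regret.** The regret is $\max_i\sum_t\log r_{t,i}-\mathbb E\log\mathcal W_T$, and $\mathcal R_T^*$ is its minimax value. Appending periods in which all assets have the same return cannot lower the regret. Hence a bound for horizon $T$ also holds at all earlier times.

Asymptotic notation treats $n,K,\gamma,C_1,C_2$ as constants. The case $K=1$ of (1) is known, so from now on $2\le K<n$ and $T$ is large.

## 4 Methodology

LSS keeps its wealth in a *leader*. Occasionally a second position, the *scout*, compares another asset with the leader over an interval. During that interval the remaining $K-2$ positions, the *sentinels*, watch for surges. We describe these parts, then the whole algorithm, and then its analysis.

**Scales.** Let $b=\lceil e^{\sqrt{\log T}}\rceil$. Lengthening the horizon by a factor $T^{o(1)}$, assume that $T=s^{2^{K-1}}$ with $s$ a power of $b$. Define $d$, $\rho$ and $R$ by

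$$b^d=T/s,\qquad \rho=s^{-1/3},\qquad R=\rho s=\rho^{-2}=T^{\alpha_K}.$$

In this section $\Gamma$ denotes a factor of at most $(bd^d)^{O(1)}$, which may change from line to line. Put $M=(bd^d)^{\log\log T}$. Then $M=T^{o(1)}$, $\Gamma=o(M)$ and $d\to\infty$.

**Cells.** A *window* is an interval of periods. A *cell* of level $k\in\{1,\dots,d\}$ is a window $(jb^k,(j+1)b^k]$. It has $b$ children, which are single periods when $k=1$. The $s$ cells of level $d$ are *top cells*. A *block* is a union of consecutive children of one cell. Every window is a union of top cells and at most $2d$ blocks.

Write $x_J(l,i)=\sum_{t\in J}\log(r_{t,l}/r_{t,i})$. Fix a threshold $h$ with

$$h_{\min}:=4\log(T/\theta)+\log(C_2/C_1)\le h\le\Gamma,$$

and put $H=10dh$. Given a leader $i$, a cell–asset pair $(I,l)$ is *hot* if $x_I(l,i)>H$. Cutting a window $J$ each time the accumulated gain exceeds $2bdH$ gives

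$$x_J(l,i)\le 2bdH+\Gamma\cdot\#\{\text{hot pairs and top cells in }J\}.\tag{2}$$

If $J$ lies within one cell, top cells need not be counted.

**Sweeps.** A *sweep* selects disjoint cells as follows. Whenever no selected cell is in progress, it *examines* the cells that begin now, longest first. It selects each with a prescribed probability and stops at the first one selected. Every cell it passes is thus either examined or strictly inside a selected cell.

### 4.1 Assets Combination Selection: Sentinels

The leader $i$ is fixed and observed throughout a cell $I$. The following routine uses $j$ further positions. Its parameter $q\ge s$ is a power of $b$ with $|I|\le q^{2^{j+1}-1}$.

**Algorithm 1** Sentinel$(I,j,q)$

1. If $j=0$, do nothing.
2. Otherwise sweep the cells in $I$ of length at most $q^{2^{j+1}-2}$, with selection probability $1/q$.
3. During a selected cell $I'$, observe one uniformly random asset $l$ and run Sentinel$(I',j-1,q^2)$.
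4. Raise an *alarm* and stop as soon as the inner call does, or at the end of $I'$ if $(I',l)$ is hot.

Let $N_I$ be the number of hot pairs in $I$. Let $Y_I\le N_I$ count those whose cell has ended when the routine stops.

**Lemma 1.** *The alarm probability is at most $\Gamma N_I/q$, and $\mathbb EY_I\le\Gamma q$.*

*Proof.* We use induction on $j$. For $j=0$ there is no alarm and $N_I\le nq$.

For $j\ge1$ the alarm probability is at most $N_I/q+\sum_{I'}q^{-1}\Gamma N_{I'}/q^2\le\Gamma N_I/q$.

The pairs counted by $Y_I$ are of three kinds. At most $2nq$ have a cell too long for the sweep. An examined cell with a hot asset is the last one examined with probability at least $1/(nq)$, so examined cells contribute at most $n^2q$ in expectation. Pairs strictly inside selected cells contribute at most

$$q^{-1}\,\mathbb E\sum_{I'\text{ examined}}\min\{N_{I'},\Gamma q^2\}\le q^{-1}\big(d\,\mathbb EY_I+d\,\Gamma q^2\big),$$

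because at most $d$ examined cells are unfinished at the stop. Since $d/q\le1/2$, the claim follows. ∎

### 4.2 Wealth Allocation: Scouts

While a scout $j$ accompanies the leader $i$ through a cell $I$, we move a fraction $1/T$ of each of the two holdings into the other in every period. At the end we sell the scout. Sentinels receive no wealth.

For a non-top cell $I$, let $u_I(j,i)$ be the largest number of disjoint blocks $J$ of children of $I$ with $x_J(j,i)>h$. For a top cell put $u_I(j,i)=b\,\mathbf 1[j\ne i]$.

Consider the part of the wealth that sits in $j$ exactly during these blocks. It shows that a completed non-top cell beats the leader, in log wealth, by at least

$$u_I(j,i)\big(h-2\log(T/\theta)\big)-2|I|/T\ \ge\ \tfrac h2u_I(j,i)-2|I|/T.\tag{3}$$

Any other cell, completed or not, loses at most $2|I|/T$.

The scout also supplies an estimate. Let $[x]_k$ be $x$ clipped to $[-H_k,H_k]$, where $H_k=H+2h(d-k)$ for $k<d$ and $H_d=0$. For a cell of level $k$ define

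$$a_I(l,i)=\sum_{I'\text{ child of }I}[x_{I'}(l,i)]_{k-1}-[x_I(l,i)]_k .$$

For a non-top cell this vanishes when the two assets differ only by small jitter. Single periods are never clipped, so the sums telescope:

$$\beta_I(l,i):=\sum_{I'\subsetneq I}a_{I'}(l,i)=\sum_{I'\text{ child of }I}\big(x_{I'}(l,i)-[x_{I'}(l,i)]_{k-1}\big).\tag{4}$$

**Lemma 2.** *For all assets $l,i$, cells $I$ and windows $J$:*

*(a) $a_I(l,i)=-a_I(i,l)$, $|a_I(l,i)|\le\Gamma$ and $a_I(l,i)\le3Hu_I(l,i)$.*

*(b) $|x_J(l,i)-\sum_{I\subseteq J}a_I(l,i)|\le\Gamma$.*

*(c) The total gain of $l$ over $i$ on any $p$ disjoint windows in $J$ is at most $2dhp+\Gamma\big(1+\sum_{I\subseteq J}u_I(l,i)\big)$.*

*Proof.* (a) Only the last inequality for a non-top cell needs an argument. Suppose $p$ children have gain below $-H_{k-1}$. The others form at most $p+1$ blocks, on which clipping does not increase gains. Cut these blocks each time the clipped sum exceeds $h$. This bounds the sum of all clipped gains by

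$$-pH_{k-1}+(p+1)h+13dh\,u_I .$$

If $p\ge1$, the first two terms total at most $-H_k$, so $a_I\le13dh\,u_I$. If $p=0$ and $u_I\ge1$, then $a_I\le26dh\,u_I$. If $p=u_I=0$, no child is clipped and $x_I\le h$, so $a_I=x_I-[x_I]_k\le0$.

(b) Telescope within each maximal cell of $J$. Top cells leave no remainder, and there are at most $2bd$ other pieces.

(c) Cut each window whenever its gain exceeds $2dh$. Every full piece contains a top cell or a block with gain above $h$. These are disjoint and are counted by the $u_I$. At most $2d$ cells meet $J$ without lying in it, and each has $u_I\le b$. ∎

### 4.3 LSS Algorithm

The parameters are $h$, $A$ and $G$. Put $L=M^{n+3}A$ and $m=\lceil M^{n+2}/\rho\rceil$. We require

$$M^2R\le A\le M^{O(1)}R,\qquad M^2L\le G\le ML/\rho .$$

We will use the following consequences freely:

$$\Gamma\big(m/\rho+\rho mA+M^{n+4}R\big)\le L,\qquad \rho G\le ML,\qquad \Gamma ML\le\min\{G,s\}.$$

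A cell $I$ of level $k$ has rate $\rho_I=\rho\,d^{2(d-k)}\le\Gamma\rho$. Let $\pi_I=\rho_I/\binom n2$. The algorithm keeps *gaps* $g\in[0,G]^n$, initially zero, and repeats the following *run* until time $T$.

**Algorithm 2** One run of LSS$(h,A,G)$

1. Call $\mathcal C=\{l:g_l\le G/2\}$ the *contenders*. Add independent uniform $[0,L]$ variables to the gaps, subtract the minimum, and cap at $G$. The leader $i$ is the asset with gap zero. Set a clock to zero.
2. Start a sweep with probabilities $\rho_I$. A selected cell is a *visit*. Outside visits, hold only the leader.
3. For each visit $I$, draw a uniformly random pair of assets. If the pair is $\{i,j\}$, then $j$ is the scout. Otherwise there is no scout. In either case run Sentinel$(I,K-2,s)$. An alarm aborts the visit and ends the run.
4. After a completed visit with scout $j$:
   - Add $\big(3Hu_I(j,i)+|a_I(j,i)|\,\mathbf 1[j\in\mathcal C]\big)/\pi_I$ to the clock.
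   - Compute the *step* $z=a_I(j,i)/\pi_I$. If $z\le g_j$, set $g_j\leftarrow\min\{g_j-z,G\}$. Otherwise set $g_i\leftarrow z-g_j$ and $g_j\leftarrow0$, and make $j$ the leader.
5. End the run when the clock reaches $G/4$ or the leader has changed $m$ times.

At most $K$ assets are in use at any time. The final algorithm chooses once, at the start, between two copies with these parameters:

- Copy 1 has $h_1=h_{\min}$, $A_1=2G_2$ and $G_1=ML_1/\rho$.
- Copy 2 has $h_2=80bd^2h_1$, $A_2=M^2R$ and $G_2=M^2L_2$.

Copy 2 is chosen with probability $M\rho$. It profits from large price swings, and this pays for the swings that copy 1 misses during visits.

### 4.4 Analysis of Regret

**Theorem 1.** *For fixed $2\le K<n$, $\gamma\in(0,1)$ and $0<C_1<C_2$, the final algorithm has regret at most $T^{\alpha_K+o(1)}$ on every sequence in $[C_1,C_2]^{n\times T}$.*

We first study one run, conditionally on the past and with alarms ignored. The actual run is an initial part of this one.

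The clock stays below $G/3$. By Lemma 2(a), it bounds the total decrease of every gap and the total increase of a contender's gap. Hence only contenders lead, and they never reach the cap.

Call a window *aligned* if it lies in the run and cuts no visit. Let $\hat x_J(l)$ be the sum of the steps in $J$ with scout $l$. A leader change makes the change of a gap differ from minus its step by at most $\Gamma/\rho$. So, over an aligned window,

$$\hat x_J(l)\le-\Delta g_l+L\ \text{ for all }l,\qquad|\hat x_J(l)+\Delta g_l|\le L\ \text{ for }l\in\mathcal C.\tag{5}$$

We use the following notation.

- $x_J(l,\star)$ is the gain of $l$ over the sequence of leaders.
- For an examined cell, $a_I^l$, $u_I^l$, $\beta_I^l$ and $N_I$ refer to the leader at its start.
- A *mass* $\mu$ is one of the functions $u^l$ ($l\in[n]$) or $|a^l|$ ($l\in\mathcal C$). Put $\bar\mu_I=\sum_{I'\subsetneq I}\mu_{I'}$, with the leader frozen at the start of $I$. Put $Z_J(\mu)=\sum_{\text{visits }I\subseteq J}\min\{\bar\mu_I,A\}$.
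- A visit is *heavy* if $\bar\mu_I>A$ for some mass.
- A cell is *lively* if $x_I(l,j)>H$ for some $l\in[n]$ and $j\in\mathcal C$. It is *active* if it is top, lively, or has a lively child. Neither property depends on the leader.
- $B_J=\frac h2\sum u_I(j,i)$, summed over completed non-top visits in $J$ that have a scout, is the profit in (3).

**Lemma 3.** *With probability at least $1-T^{-5}$, the following hold for all aligned $J$, assets $l$ and masses $\mu$.*

*(a) $\sum_{I\text{ examined}}\mu_I\le G$.*

*(b) With $\epsilon=L/(MG)$ and sums over the visits in $J$,*

$$x_J(l,\star)\le\frac{\hat x_J(l)}{1+\epsilon}+\sum\beta_I^l+L,\qquad\text{and for }l\in\mathcal C,\quad\Big|x_J(l,\star)-\hat x_J(l)-\sum\beta_I^l\Big|\le L .$$

*(c) $Z_J(\mu)\le\Gamma ML$ and $3HZ_J(u^l)\le B_J/2+2L$.*

*(d) The run has at most $\Gamma M^{n+4}$ heavy visits, at most $\Gamma G$ lively cells not contained in heavy visits, and at most $\Gamma\rho G$ active visits.*

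*Proof.* Suppose $y_I\in[0,c]$ is determined before $I$ is examined, and $\chi_I\in\{0,1\}$ has conditional mean $p_I$. For $0<\eta\le1$ we have $\mathbb Ee^{\pm\eta\chi y/c}\le e^{(\pm\eta+\eta^2)py/c}$. Markov's inequality and a union bound therefore give, with probability at least $1-T^{-6}$ and for all ranges of consecutive examinations,

$$\Big|\sum\chi_Iy_I-\sum p_Iy_I\Big|\le\eta\sum p_Iy_I+O(c\log T/\eta).\tag{6}$$

We use $O(1)$ instances of (6), with $\eta=1/2$ unless stated otherwise. At most $d$ cells examined during $J$ extend beyond $J$, and the error term absorbs them.

(a) Take $y_I=\mu_I/\pi_I$, and let $\chi_I$ indicate a visit whose scout is the asset of $\mu$. The sampled sum is at most the clock.

(b) Split $J$ at the leader changes and apply Lemma 2(b):

$$x_J(l,\star)=\sum_{I\subseteq J\text{ examined}}a_I^l+\sum_{\text{visits}}\beta_I^l\pm\Gamma m .$$

Apply (6) with $\eta=\epsilon$ to the positive and negative parts of $a_I^l/\pi_I$. The additive errors are at most $\Gamma/(\rho\epsilon)\le\Gamma M^2R$. By (a) and Lemma 2(a), the positive parts of $a_I^l$ total at most $3HG$, so their multiplicative error is $o(L)$. For a contender the same holds for the negative parts. For any asset, the factor $1/(1+\epsilon)$ absorbs the multiplicative error of the negative parts.

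(c) If an examined cell $I\subseteq J$ has no leader change inside it, then

$$\min\{\bar\mu_I,A\}\le\sum_{I'\subsetneq I\text{ examined}}\mu_{I'}+\sum_{\text{visits }I'\subseteq I}\min\{\bar\mu_{I'},A\}.$$

At most $dm$ cells have a change inside. The rates of the strict ancestors of $I'$ total at most $2\rho_{I'}/d^2$. Let $\Sigma=\sum\rho_I\mu_I$, summed over examined non-top cells in $J$. Multiplying the last display by $\rho_I$, summing and applying (6) gives

$$Z_J\le\tfrac32\big(2\Sigma/d^2+\Gamma\rho Z_J+\Gamma\rho mA\big)+\Gamma A,\qquad\text{hence}\qquad Z_J\le4\Sigma/d^2+\Gamma M^{n+2}A .$$

By (a), $\Sigma\le\Gamma\rho G$, which proves the first claim. For $\mu=u^l$, (6) also gives $\Sigma\le2n^2B_J/h+\Gamma$. Thus $3HZ_J\le(240n^2/d)B_J+2L$, which proves the second.

(d) Each heavy visit adds $A$ to some $Z(\mu)$, so (c) bounds their number.

Delete the heavy visits and cut the run at the leader changes. This leaves at most $\Gamma m$ pieces, and at most $\Gamma m$ cells straddle a cut. By (a) and (c), each mass totals at most $2G$ over all cells inside the pieces.

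Fix a piece, with leader $i$, and a level. A lively cell has $x_I(l,i)>5dh$ for some $l$, or $x_I(j,i)<-5dh$ for some contender $j$. For each $l$, Lemma 2(c) bounds the number of cells of the first kind by $\Gamma(1+\sum u^l_I)$. If there are $p$ cells of the second kind for $j$, apply Lemma 2(b) to the piece and Lemma 2(c) to the complement of these cells:

$$-\sum|a_I^j|-\Gamma\le-5dhp+2dh(p+1)+\Gamma\Big(1+\sum u_I^j\Big).$$

Summing over pieces, levels and assets gives at most $\Gamma G$ lively cells. By (a), at most $nG$ top cells are examined. So at most $\Gamma G$ examined cells are active, and (6) bounds the active visits. ∎

The leader is a contender, so the cell of a hot pair is lively. At most $\Gamma M^{n+4}$ examined cells contain a heavy visit or extend beyond the run. Lemma 3(d) therefore gives

$$\sum_{I\text{ examined}}\min\{N_I,s\}\le\Gamma(G+M^{n+4}s).\tag{7}$$

The usual analysis of perturbed leaders does not apply here, because the estimates depend on the leader. The next lemma replaces it by a volume argument.

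**Lemma 4.** *Conditionally on the past, a run ends by an alarm or by $m$ leader changes with probability $o(1)$.*

*Proof.* By Lemma 1 and (7), an alarm has probability at most $\Gamma\rho(G/s+M^{n+4})=o(1)$.

For leader changes, fix the selected cells and pairs for the whole remaining horizon. They are independent of the perturbation in Step 1. Let $p=|\mathcal C|-1$, and assume $p\ge1$, as otherwise the leader never changes. The state $(g_l)_{l\in\mathcal C}$ lies in a union of $p$-dimensional orthants, one for each leader. Its initial density is at most $L^{-p}$.

Consider a visit with pair $\{i,j\}\subseteq\mathcal C$. Glue the orthants of leaders $i$ and $j$ by using $g_j-g_i\in\mathbb R$ as a coordinate. Since $a_I$ is antisymmetric, Step 4 translates this coordinate by $-a_I(j,i)/\pi_I$ on both orthants. It fixes the other coordinates and the other orthants. Visits with other pairs do not move the state. Every update thus preserves volume, and the density stays at most $L^{-p}$ while the run lasts.

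In an inactive visit, $a_I$ and $\beta_I$ vanish for all pairs of contenders. In any visit, $\beta_I=x_I\pm\Gamma$ by (4). Let $y_l$ be the log return of $l$ since the start of the run, with active visits deleted. Let $g^0$ be the gaps before Step 1. On the event of Lemma 3, (5) gives, between visits,

$$g_l-g_{l'}=g_l^0-g_{l'}^0-(y_l-y_{l'})\pm\Gamma ML\qquad(l,l'\in\mathcal C).$$

So within each orthant the state lies in a cube of side $\Gamma ML$ that does not depend on the perturbation.

A leader change requires an active visit whose scout has gap at most $\Gamma/\rho$. At a given visit, this occurs together with the event of Lemma 3 with probability at most

$$(\Gamma/\rho)(\Gamma ML)^{p-1}L^{-p}\le\Gamma M^{n-2}/(\rho L).$$

Sum over the first $\Gamma\rho G$ active visits. The expected number of changes on that event is at most $\Gamma M^{n-1}/\rho=o(m)$, and Markov's inequality finishes the proof. ∎

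We now turn to the whole horizon. Let $\mathcal N$, $F$ and $B$ be the expectations of the number of runs, the leaders' total log return, and the total profit in (3). Each run has at most $m+1$ leader changes, so

$$\mathbb E\log\mathcal W_T\ge F+B-L\mathcal N.\tag{8}$$

Let $V(P)$ be the maximum, over sequences of assets, of the total log return minus $P$ per change of asset. It is deterministic, and $V(\infty)$ is the benchmark.

**Lemma 5.**

*(i) $V(2bdH)-F\le\Gamma(s+G\mathcal N)$.*

*(ii) $V(2G)-F\le\Gamma(L+\rho G)\mathcal N$.*

*(iii) $V(\infty)-F\le B/2+\Gamma L\mathcal N+\Gamma\rho\,(V(A)-F)_+$.*

*(iv) $G\mathcal N\le\Gamma\big(G+s+\min\{B/\rho,\ (V(h/4)-F)_+\}\big)$.*

*Proof.* Lemma 3 fails in some run with probability at most $T^{-4}$, which contributes $o(1)$ below. By Lemma 1 and (7),

$$\mathbb E\sum_{\text{visits}}Y_I\le\Gamma(L+\rho G)\mathcal N.\tag{9}$$

(i) Take the maximizing sequence. Apply (2) to each maximal window on which both it and the leader are constant. The terms $2bdH$ are paid by the penalty or charged to leader changes. The cell of a hot pair is examined, or is counted by some $Y_I$, or straddles the end of a run. Now use Lemma 3(d) and (9).

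(ii) Let the maximizing sequence have $q$ changes. Remove the aborted visits and the visits during which it changes. By (2), its gain over the leader on these is at most $\Gamma(q+\#\text{runs}+\sum Y_I)$.

What remains is at most $q+\#\text{runs}$ aligned windows, each with a fixed asset. Apply Lemma 3(b) to them. By (2) and (4), $\beta_I^l\le\Gamma Y_I$ for a completed visit. The terms $\hat x_J(l)$ telescope by (5). Each change of the sequence adds at most $G$ to their sum, and each perturbation adds at most $L$. The total gain over the leaders is therefore at most

$$2Gq+\Gamma L\cdot\#\text{runs}+\Gamma\sum Y_I,$$

and (9) applies.

(iii) Repeat this argument with the best asset $l$ and $q=0$, but bound the visits more carefully. For an examined cell $I$ with leader $i$, let $D_I$ be the maximum of $x_J(l',i)$ over assets $l'$ and windows $J\subseteq I$. For a visit, let $D_I'\le D_I$ be the same maximum up to the alarm. By (2) and Lemma 1, the conditional expectation of $D_I'$ is at most $\Gamma s$.

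An aborted visit costs at most $4A+(D_I'-4A)_+$. A completed visit has

$$\beta_I^l\le3H\min\{\bar u_I^l,A\}+(D_I'-4A)_+ .$$

This follows from Lemma 2(a) if $\bar u_I^l\le A$, and from $\beta_I^l\le D_I'+\Gamma$ otherwise. Lemma 3(c) now gives

$$V(\infty)-F\le B/2+\Gamma L\mathcal N+\Gamma\rho\,\mathbb E\sum_{I\text{ examined}}\min\{s,(D_I-4A)_+\}.\tag{10}$$

Fix a level and an asset $i$. Consider the examined cells of this level with leader $i$ and $D_I>4A$. In each run, the heavy visits separate their starting times into at most $\Gamma M^{n+4}$ groups. The last cell of a group contributes at most $s$ to the sum in (10).

For each group, let $J$ extend from the start of its first cell to the start of its last. This window is aligned and contains no heavy visit, and $g_i=0$ at both ends. By (5) and Lemma 3(b,c), $x_J(i,\star)\ge-\Gamma ML\ge-s$.

Define a sequence that follows the leader outside these windows and follows $i$ inside them, except that in each non-last cell of a group it uses the asset and window attaining $D_I$. This adds at most four changes per such cell. Its penalized return is at most $V(A)$, so for these cells

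$$\mathbb E\sum\min\{s,D_I-4A\}\le V(A)-F+\Gamma(Am+M^{n+4}s)\mathcal N .$$

Sum over levels and assets and substitute into (10).

(iv) Let $U=\sum u_I(j,i)/\pi_I$ over completed visits with a scout. The positive steps total at most $3HU$. The sum of all gaps lies in $[0,nG]$. It falls by at most $z$ at a positive step and by at most $nL$ at a perturbation, and it rises by $|z|$ at a contender's negative step. Hence all clocks together total at most $9HU+nG+nL\cdot\#\text{runs}$.

By Lemma 4, at least $\mathcal N/2-1$ runs end by the clock in expectation. Since $L\le G/M^2$, we obtain $G\mathcal N\le\Gamma(G+\mathbb EU)$.

Top cells contribute at most $nbs$ to $\mathbb EU$. The other cells contribute at most $\Gamma B/\rho$. They also contribute at most $\mathbb E\sum_l\sum_{I}u_I^l$, where $I$ ranges over examined non-top cells.

To bound this last sum, fix a level and an asset $l$. In cells without a leader change, follow $l$ on the blocks counted by $u_I^l$, and follow the leader elsewhere. Each block gains more than $h$ and adds at most two changes. So the expected number of blocks is at most $\frac2h(V(h/4)-F)_++\Gamma m\mathcal N$. Cells with a leader change add at most $\Gamma m\mathcal N$, and $\Gamma m=o(G)$. ∎

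*Proof of Theorem 1.* Define the nonnegative numbers

$$\phi=V(A_1)-V(\infty),\qquad X=V(h_2/4)-V(\infty).$$

Let $E_c=V(\infty)-F_c$ for copy $c$.

For copy 2, (ii) gives $\phi+E_2\le\Gamma L_2\mathcal N_2$. Then (iv) gives $M^2L_2\mathcal N_2\le\Gamma(s+X+L_2\mathcal N_2)$. By (8),

$$\text{Regret}_2\le-\phi+\Gamma(s+X)/M^2 .$$

For copy 1 write $B=B_1$ and $Q=\rho G_1=ML_1=RT^{o(1)}$. Since $s\le G_1$, (iv) gives $\rho G_1\mathcal N_1\le\Gamma(Q+B)$. Hence $\Gamma L_1\mathcal N_1=o(Q+B)$. The penalty in (i) for copy 1 equals $h_2/4$. So (8), (iii) and (i) give, respectively,

$$\text{Regret}_1\le E_1-B+o(Q+B),\qquad E_1\le\tfrac23B+Q+\Gamma\rho\phi,\qquad\rho(X+E_1)\le\Gamma(Q+B).$$

Average the two regrets with weights $1-M\rho$ and $M\rho$. Eliminate $X$ by the third inequality and then $E_1$ by the second:

$$\text{Regret}\le(1-o(1))E_1-(1-o(1))B-M\rho\phi+Q\le2Q .\qquad∎$$

**Corollary 1 (side information).** *Fix $1\le q<N$. Suppose that each of $N$ experts announces, before every period, a portfolio of at most $k$ assets computed from side information fixed in advance. Each expert pays its own transaction costs. With $qk$ positions and bandit feedback, regret $T^{\alpha_q+o(1)}$ against the best expert is attainable.*

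*Proof.* Treat each expert as an asset whose price relative is its return net of its next rebalancing. This number lies in $[\theta C_1,C_2]$. It is known before the next decision if the expert's assets were observed. A transfer between two experts' accounts keeps at least a fraction $\theta$. Apply the upper bound in (1) with $q$ positions and $N$ assets. ∎

## 5 Lower Bound

**Theorem 2.** *For fixed $2\le K<n$, $\gamma\in(0,1)$ and $0<C_1<C_2$, we have $\mathcal R_T^*\ge T^{\alpha_K}/(\log T)^{O(1)}$.*

### 5.1 Market Construction

By duplicating an asset we may assume $n=K+1$. We may also assume that exactly one asset $o_t$ is omitted in each period, that $C_1C_2=1$, and that $T=s^{2^{K-1}}$ for an integer $s$. For a large constant $\kappa$ put

$$\ell=T/s=s^{2^{K-1}-1},\qquad R=\frac{s^{2/3}}{\log^\kappa T},\qquad v=\frac1{\ell\log^\kappa T},\qquad\sigma=\frac1{\log^2T}.$$

In this section $\Gamma=(\log T)^{O(1)}$, with an exponent independent of $\kappa$.

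In the market $P_0$, asset $i$ has log price $y_0(t)+y_i(t)+e_i(t)$. The three parts are independent and start at zero.

- $y_0$ is a common Gaussian random walk with step variance $\sigma^2$.
- $y_i$ is a slow Gaussian random walk with step variance $v$.
- $e_i$ is the multiscale walk of Dekel *et al.* [2014], given by $e_i(t)=e_i(t-2^{\nu(t)})+\sigma\xi_{t,i}$. Here $2^{\nu(t)}$ is the largest power of two dividing $t$, and the $\xi_{t,i}$ are standard Gaussians.

The market $P_i$ adds a drift $\epsilon=R/T$ per period to asset $i$. Note that $\epsilon\ell=o(1)$.

With probability $1-O(T^{-3})$, all one-period increments, all values $e_i(t)$, and all changes of $y_i$ ($i\ge1$) over at most $\ell$ periods are uniformly $o(1)$. We clip price relatives to $[C_1,C_2]$. Clipping and the exceptional event change expected log wealth and log prices by $o(1)$.

We use two tools.

**Paths.** Over any window, the growth of wealth is a weighted average, over paths $i_t\in S_t$, of $\theta^{\#\text{changes}}\prod_t r_{t,i_t}$. It is therefore at most the value of the best path. In particular, an $o(1)$ gain per constant segment of a path is cancelled by the cost of the changes, apart from one segment.

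**Hiding a drift.** Let $P'$ be a market $P$ with an added deterministic drift. Suppose that shifts $\zeta_t$ of the standard Gaussian innovations of period $t$, depending only on $S_1,\dots,S_t$, reproduce the effect of the drift on all *observed* returns. Call $\sum\|\zeta_t\|^2$ the *energy*. For every event $\mathcal E$ determined by the combinations,

$$P'(\mathcal E)\ge e^{-4}\big(P(\mathcal E,\ \text{energy}\le1/\log T)-T^{-3}\big).\tag{11}$$

Indeed, the shifted innovations have density $\exp\big(\sum\zeta_t^\top\xi_t-\frac12\sum\|\zeta_t\|^2\big)$. The exponential martingale inequality bounds the probability that the energy is at most $1/\log T$ while $\sum\zeta_t^\top\xi_t<-3$ by $T^{-4.5}$.

We mostly hide drifts by adding *teeth* to $e_i$. This means adding a path $f$ that is zero whenever $i$ is omitted and moves monotonically away from zero during each maximal stretch in which $i$ is observed. The required shift is $(f(t)-f(t-2^{\nu(t)}))/\sigma$.

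For each value of $\nu$, the intervals $(t-2^{\nu(t)},t]$ are disjoint, and the increment of $f$ over each involves at most two teeth. A tooth has total variation at most twice its height. Hence the energy is at most

$$8(1+\log_2T)\,\sigma^{-2}\sum_{\text{teeth}}\text{height}^2.\tag{12}$$

### 5.2 Analysis of Regret

Assume that the investor's worst-case regret is at most $R$. We show that it is $\Omega(R)$. Let $P$ be any one of $P_0,\dots,P_n$, and put

$$\Theta=R+2+\max_{0\le t\le T}\mathbb E_P\log\mathcal W_t .$$

The first lemma shows that the investor can rarely keep the same assets under observation for long.

**Lemma 6.** *For every set $Q$ of $j\ge1$ assets and every window $J$ with $|J|\le\ell$,*

$$P(o_t\in Q\text{ for all }t\in J)\le\Gamma\,\Theta\,|J|^{-1/(2^j-1)} .$$

*Proof.* Call the event $\mathcal E$. Write $|J|=u^{2^j-1}$ and $z=|J|/u$. Fix $i\in Q$, and let $O_i$ be the number of periods of $J$ in which $i$ is omitted.

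Let $P'$ add a drift $\delta=1/(z\log^4T)$ per period to $i$ during $J$. By the path bound, the expected log wealth under $P'$ grows during $J$ by at most $\delta\,\mathbb E'(|J|-O_i)+1$. At the end of $J$, asset $i$ has expected log price at least $\delta|J|$. The regret bound at that time gives $\delta\,\mathbb E'O_i\le\Theta$. Thus

$$P'(O_i\ge|J|/n)\le\Gamma\Theta/u.\tag{13}$$

Let $\mathrm{age}_t$ be the number of consecutive periods of $J$, ending with $t$, in which $i$ is observed. Let $\mathcal G_i$ be the event $\sum_{t\in J}\min\{\mathrm{age}_t,z\}\le z^2/2$. We claim that $P(\mathcal E\setminus\mathcal G_i)\le\Gamma\Theta/u$.

For $j=1$, all ages vanish on $\mathcal E$. For $j\ge2$, induction applied to $Q\setminus\{i\}$ gives

$$P(\mathcal E,\ \mathrm{age}_t\ge a)\le\Gamma\Theta a^{-1/(2^{j-1}-1)} .$$

Since $z=(u^2)^{2^{j-1}-1}$, summing over $a\le\lceil z\rceil$ gives $\mathbb E[\mathbf 1_{\mathcal E}\min\{\mathrm{age}_t,z\}]\le\Gamma\Theta z/u^2$. Markov's inequality proves the claim.

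On $\mathcal G_i$ no age reaches $z$, so the squared lengths of the observation stretches total at most $2\sum\mathrm{age}_t\le z^2$. Hide the drift in teeth $f(t)=\delta\cdot\mathrm{age}_t$. By (12), their energy on $\mathcal G_i$ is at most $1/\log T$. Then (11) and (13) give $P(\mathcal G_i,\ O_i\ge|J|/n)\le\Gamma\Theta/u$.

On $\mathcal E$, some $i\in Q$ has $O_i\ge|J|/n$. A union bound finishes the proof. ∎

From now on, count the ages of all assets from period 1. Let $q_t$ be an asset of largest age and $\tau_t$ the second largest age. Both are known before the returns of period $t$.

If $\tau_t\ge a$, the last $a$ omissions lie in a set of $K-1$ assets. Lemma 6 with $j=K-1$ therefore yields

$$P(\tau_t\ge\ell)\le\Gamma\Theta/s,\qquad\mathbb E\min\{\tau_t,\ell\}\le\Gamma\Theta\ell/s.\tag{14}$$

The second lemma shows that the investor consequently earns little from the slow walks.

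**Lemma 7.** *In each market $P_0,\dots,P_n$ we have $\Theta=O(R)$. Under $P_i$ with $i\ge1$,*

$$\mathbb E\log\mathcal W_T\le\epsilon\,\mathbb E\#\{t:o_t\ne i\}+o(R).$$

*Proof.* For an asset $l$, the increments $\Delta y_l(t)-\Delta y_{q_t}(t)$ are conditionally centred Gaussians with variance $2v\mathbf 1[q_t\ne l]$. Apply the exponential martingale inequality with parameter $\log^2T$. With probability $1-T^{-3}$, their sum over every window $J$ is at most

$$v\log^2T\cdot\#\{t\in J:q_t\ne l\}+o(1).$$

Consider a constant segment of a path, spent in asset $l$. After its first $\ell$ periods, $q_t\ne l$ implies $\tau_t\ge\ell$. The first $\ell$ periods contribute $v\ell\log^2T=o(1)$, and $e_l$ also contributes $o(1)$.

The processes $y_0$ and $\sum\Delta y_{q_t}$ do not depend on the path and have mean zero. By (14), at any time the expected log wealth is at most the expected drift of the periods in which the drifting asset is observed, plus

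$$1+v\log^2T\cdot T\,\Gamma\Theta/s=1+\Gamma\Theta/\log^\kappa T=1+o(\Theta).$$

The total drift is at most $R$, so $\Theta\le2R+3+o(\Theta)$. Both claims follow. ∎

*Proof of Theorem 2.* Choose $i$ such that, under $P_0$, asset $i$ is omitted in at least $T/n$ periods with probability at least $1/n$. In each period in which $i$ is observed, hide the drift of $P_i$ as follows.

- If $\tau_t\ge\ell$, add $\epsilon$ to the step of $y_i$.
- If $\tau_t<\ell$ and $i\ne q_t$, raise the tooth of $i$ by $\epsilon$.
- If $\tau_t<\ell$ and $i=q_t$, add $\epsilon$ to the step of $y_0$ and lower the tooth of every other observed asset by $\epsilon$.

A tooth changes only when its asset has age at most $\tau_t<\ell$. Its squared height then grows by at most $2\epsilon^2\tau_t$. By (12), (14) and Lemma 7, the expected energy under $P_0$ is at most

$$\Gamma\epsilon^2T\Big(1+\frac{R\ell}s+\frac R{sv}\Big)\le\Gamma\log^\kappa T\cdot\frac{R^3}{s^2}=\frac{\Gamma}{\log^{2\kappa}T}.$$

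Here we used $T\ge s^2$. For large $\kappa$, the energy is at most $1/\log T$ with probability $1-o(1)$.

By (11), under $P_i$ asset $i$ is omitted in at least $T/n$ periods with probability at least $e^{-4}/(2n)$. Its expected log return is $R$. By Lemma 7, the expected regret under $P_i$ is at least

$$\epsilon\,\mathbb E\#\{t:o_t=i\}-o(R)\ge\frac{e^{-4}}{2n^2}R-o(R).$$

Some fixed sequence of price relatives attains this expectation. ∎

Theorem 2 also holds for every benchmark class that contains the single assets, such as constant rebalanced portfolios of any cardinality that pay their own costs.

## 6 Conclusions

With bounded price relatives, bandit feedback, positive proportional costs and $K<n$ positions, the minimax regret against the best asset has exponent $\frac23\cdot2^{1-K}$. The result is asymptotic: the factor $T^{o(1)}$ in Theorem 1 is large and depends on $n$. Three directions remain open. The first is to reduce this factor to a polylogarithm. The second is to find the dependence on $n$ and $\gamma$. The third is to extend the upper bound from finitely many experts to all cardinality constrained constant rebalanced portfolios.
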